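\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Worst-Case Cost of 3-state Stochastic Relay Circuits is $4/3$ Fair Switches per Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivalued stochastic relay circuit produces a random state by taking `min' along paths and `max' over paths. Lee and Bruck showed that $2n-1$ fair switches, together with deterministic switches, realize any 3-state distribution with denominator $2^n$. The evident lower bound is $n$. How many fair switches are really needed?

In this paper, we show that the worst-case number lies between $4n/3-4$ and $4n/3+O(n/\log n)$. The lower bound holds for an explicit distribution, for all circuit topologies, and for any number of deterministic switches. The same distribution shows that $2n-1$ is exactly optimal among series-parallel circuits. Hard distributions are rare: for each fixed number of states, almost all distributions with denominator $2^n$ need only $n+O(n/\log n)$ fair switches.
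\end{abstract}

\section{Introduction}

\subsection{Motivation}
An algorithm can sample any distribution with denominator $2^n$ from $n$ fair bits, whatever the number of outcomes \cite{KY}. A relay circuit is more constrained. Each random bit sits on one edge, cannot be copied, and acts on the output monotonically. We ask what these constraints cost. With two outcomes they cost nothing. We will see that with three outcomes they cost, in the worst case, one extra switch for every three bits.

\subsection{Stochastic Relays}
Wilhelm and Bruck \cite{WB} realized every probability $a/2^n$ with at most $n$ fair two-state switches, which is optimal. Zhou, Loh and Bruck \cite{ZLB} treated other switch sets, approximation and robustness. Kolpakov \cite{Kol} and Yashunsky \cite{Yas} studied which multivalued distributions can be generated or approximated.

The closest work is that of Lee and Bruck \cite{LB}, who introduced the model below. Their series-parallel (sp) construction uses at most $2n-1$ fair switches for 3 states, and at most $(N-1)n-O(1)$ for a fixed number $N$ of states. We know of no earlier improvement for 3 states, and of no lower bound for 3 states beyond $n$ that covers arbitrary topologies.

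\subsection{Multivalued Stochastic Relays}
An $N$-state \emph{circuit} is a multigraph with terminals $s,t$ whose edges are switches. A deterministic switch has a fixed state in $\{0,\ldots,N-1\}$. A \emph{pswitch} is in state $0$ (open) or $N-1$ (closed) with probability $\frac12$ each, independently of the others. The output is the maximum, over $s$--$t$ paths, of the least state on the path. As in \cite{LB}, we count only pswitches. A number \emph{has $n$ bits} if it is a multiple of $2^{-n}$, and an \emph{$n$-bit distribution} is one whose probabilities have $n$ bits. Logarithms are to base 2.

The hard example, for $n\ge2$, is
\[
D_n=\left(\tfrac12-2^{-n},\ 2^{1-n},\ \tfrac12-2^{-n}\right).
\]
Our results are the following.
\begin{enumerate}
\item A way to reuse pswitches between states (Section II).
\item Every $n$-bit 3-state distribution is realized with $4n/3+O(n/\log n)$ pswitches (Section III).
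\item For fixed $N$, almost every $n$-bit $N$-state distribution is realized with $n+O(n/\log n)$ pswitches (Section IV).
\item An sp circuit for $D_n$ needs $2n-1$ pswitches (Section V).
\item An inequality for pivotal configurations in 3-connected graphs (Section VI).
\item Any circuit for $D_n$ needs at least $4n/3-4$ pswitches (Section VII).
\end{enumerate}

\section{Bridges, Fans and Folding}

The output is at least $i$ exactly when the switches of state at least $i$ connect $s$ to $t$. We describe a 3-state circuit by its \emph{pair} $(p,q)$, where $p$ is the probability of output 2 and $q$ is the probability of output at least 1. Its \emph{gap} is $q-p$. With $m$ pswitches, $p$ and $q$ have $m$ bits.

Let $h$ be the connection probability of a two-terminal graph, as a function of its edge probabilities. Replacing each edge $g$ by a circuit with pair $(p_g,q_g)$ gives the pair $(h((p_g)_g),h((q_g)_g))$. If the graph stays planar when an edge $st$ is added, its planar dual has connection probability $1-h((1-x_g)_g)$ at edge probabilities $x_g$ \cite{MS}. So the dual graph with entries $(1-q_g,1-p_g)$ realizes $(1-q,1-p)$.

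A \emph{network} is a circuit made only of pswitches. Its \emph{value} is its connection probability, and $|G|$ is its number of edges.

\begin{lemma}[Bridge]\label{bridge}
Let $su,sv,vt$ be pswitches, and let $ut$ and $uv$ be closed with probabilities $X$ and $Y$. Then $s$ and $t$ are connected with probability $(2+3X+Y)/8$.
\end{lemma}
\begin{IEEEproof}
The probability is affine in each variable. At $(X,Y)=(0,0),(1,0),(0,1),(1,1)$ it equals $\frac28,\frac58,\frac38,\frac68$.
\end{IEEEproof}

The circuit of \cite{WB} for a binary word $Z$ is the \emph{fan} $F(Z)$. Start with current vertex $s$ and read $Z$ from the left. A 1 adds a \emph{spoke} from the current vertex to $t$. A 0 adds a \emph{rim edge} to a new current vertex. The value is the binary fraction $0.Z$. We write $Z[X]$ for the fan with a network $X$ inserted between the last current vertex and $t$. If $X$ has value $x$, then $Z[X]$ has value $0.Z+2^{-|Z|}x$.

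A \emph{folding} of a network $G$ into a network $G'$ is a map of vertices that fixes $s$ and $t$ and has the following property. The edges of $G$ whose ends have different images can be assigned injectively to edges of $G'$ joining those images. The assigned edges are \emph{reused}.

\begin{lemma}[Folding]\label{fold}
Suppose $G_{i-1}$ folds into $G_i$ reusing $r_i$ edges, for $2\le i\le N-1$. Then some $N$-state circuit with $|G_1|+\sum_{i\ge2}(|G_i|-r_i)$ pswitches has, for each $i$, output at least $N-i$ with probability equal to the value of $G_i$.
\end{lemma}
\begin{IEEEproof}
Start with $G_1$. At step $i$, add the nonterminal vertices of $G_i$, and an isolated pswitch for each edge of $G_i$ that is not reused. Using deterministic switches of state $N-i$, join each vertex of $G_{i-1}$ to its image, and join the ends of each new pswitch to their places in $G_i$. At higher thresholds these additions are disconnected from the terminals. At threshold $N-i$, contracting the closed deterministic switches leaves $G_i$ with some loops, apart from isolated pieces.
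\end{IEEEproof}

We will fold fans into fans piece by piece. Let $n$ be large, and put $b=\lfloor\frac14\log n\rfloor$ and $B=b2^b$. A \emph{block} consists of $b$ consecutive letters of a word. A \emph{deck} is a family of $2^b$ disjoint blocks that spell every word of length $b$ once. A word of length at most $n$ is \emph{even} if disjoint decks cover all but $O(n/\log n)$ of its letters, with an absolute implied constant.

The \emph{core} of a block is the set of fan vertices that are entered and left by rim edges of that block. All edges at the core belong to the block. Hence, if the other vertices are sent to $t$, the cores of disjoint blocks can be mapped independently.

\begin{lemma}[Reusing a Deck]\label{deck}
Send all vertices outside the cores to $t$.
\begin{enumerate}
\item[(a)] The cores of a deck can be mapped into a deck of another fan so that $B-O(2^b)$ edges are reused.
\item[(b)] They can instead be mapped to $\{s,t\}$ so that at least $\frac23B-O(2^b)$ edges become $s$--$t$ edges.
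\item[(c)] Each block of a deck contains a closed trail through $t$, possibly empty, and these trails have total length at least $\frac23B-O(2^b)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Match the block $1^i0V01^j$ with the block $0^i1V10^j$. This is a bijection from the words with at least two 0's to those with at least two 1's. Only $b+1$ words are left out on each side, and $i+j$ sums to $O(2^b)$ over a deck.

(a) Map the core, in order, to the vertices visited by $1V1$. The two outer rim edges of $0V0$ have one end sent to $t$, so they become the two outer spokes of $1V1$.

(b) The core is a path. Split it into two alternating classes. Send the first class, the second class, or both to $s$, and the rest to $t$. Each edge of $0V0$ becomes an $s$--$t$ edge under two of these three choices. Take the best choice.

(c) Consecutive spokes of $1V1$ bound cycles through $t$. Consider the union of the odd-numbered cycles, the union of the even-numbered cycles, and the outer cycle. Each is a closed trail through $t$, and each edge of $1V1$ lies on two of them. Take the longest.
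\end{IEEEproof}

\section{Realizing Binary 3-state Distributions}

\subsection{Making Words Even}
The digits of a given probability need not form an even word. We will repair this by dividing by a short odd number. The next proof expands an inverse modulo a prime power as a polynomial, in the manner of Postnikov \cite{Pos}, and then uses Weyl differencing \cite{Weyl}.

\begin{lemma}[Short Divisors]\label{div}
Let $n$ be large, $L=\lceil4n/\log n\rceil$, $\nu\le n$, and let $A$ be odd. There is an odd $c$ with $0<c<2^{3L}$ such that the $\nu$-letter binary expansion of $z=Ac^{-1}\bmod 2^\nu$ is even.
\end{lemma}
\begin{IEEEproof}
Put $D=\lceil n/L\rceil$, so $2^D\le2n^{1/4}$. Take $c=1+2^Lu$, where $u=u_1+\cdots+u_D$ and the $u_i$ are independent and uniform in $\{0,\ldots,2^L-1\}$. Write a position $j\le\nu$ as $j=dL+r$ with $1\le r\le L$, and call it \emph{good} if $d\ge1$ and $r\ge\sqrt n$. With $e(x)=\exp(2\pi ix)$, we claim that for good $j$ and odd $a$,
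\begin{equation}\label{weyl}
\left|\mathbb E\,e(az/2^j)\right|\le2^{-n^{1/5}}.
\end{equation}
Modulo 1, $az/2^j$ equals $aA2^{-j}\sum_{i=0}^d(-2^Lu)^i$. This is a polynomial in $u$ of degree $d<D$, with leading coefficient $a'/2^r$ for an odd $a'$. Fix $u_{d+1},\ldots,u_D$ and apply the Cauchy--Schwarz inequality once for each other variable. The $2^d$-th power of the modulus of the conditional expectation is at most
\[
\mathbb E\,e\!\left(d!\,a'h_1\cdots h_d/2^r\right)=\Pr\left[2^r\mid d!\,h_1\cdots h_{d-1}\right],
\]
where the $h_i$ are independent and uniform modulo $2^r$. Since $2^d\nmid d!$, this event requires some $h_i$ to be divisible by $2^{\lceil r/d\rceil-1}$. Its probability is at most $2D\,2^{-\sqrt n/D}$. Taking the $2^d$-th root proves (\ref{weyl}).

Give position $j$ the weight $2^{j-1}$. Cut the expansion into consecutive blocks, and keep the $g$ blocks all of whose positions are good. This discards $O(L+D\sqrt n)=O(n/\log n)$ letters.

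The event that positions $j-b+1,\ldots,j$ spell a given word is an interval of length $2^{j-b}$ in $\mathbb Z/2^j$. Its indicator is $2^{-b}$ plus a combination of characters $e(az/2^{j'})$, with $a$ odd and $j-b<j'\le j$. The coefficients have total modulus $O(n)$. A product of such characters from two different blocks has the same form, with the larger $j'$.

By (\ref{weyl}), the number of kept blocks spelling a given word therefore has mean $g2^{-b}+o(1)$ and variance $O(n)$. It falls below $g2^{-b}-n^{2/3}$ with probability $O(n^{-1/3})$, and there are at most $n^{1/4}$ words. So for some $c$ this happens for no word. Disjoint decks then cover all but $O(Bn^{2/3})$ of the kept letters.
\end{IEEEproof}

\begin{lemma}[Normal Form]\label{normal}
Let $w\in(0,1)$ have $n$ bits. Then $w$ is the value of a network $\varepsilon^a[J]$, where $\varepsilon\in\{0,1\}$ and $J$ consists of $O(n/\log n)$ edges together with a fan $F(Z)$ whose spokes end at $t$. The word $Z$ is even and $a+|Z|\le n$. Moreover $a\le4$ if $\varepsilon=1$ and $w\le\frac{31}{32}$, or if $\varepsilon=0$ and $w\ge\frac1{32}$.
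\end{lemma}
\begin{IEEEproof}
Double $w$ or $1-w$ as few times as possible, say $a$ times, to reach a number $v\in[\frac5{16},\frac{11}{16}]$. Then $v$ has $n-a$ bits, and $\varepsilon^a[J]$ has value $w$ whenever $J$ has value $v$. The last assertion follows from this choice.

Take the largest $i\le7$ for which $\tau=8v-2-3i/8\ge\frac38$. Then $i\ge0$ and $\tau\le\frac78$. Write $\tau=A/2^\mu$ with $A$ odd, and put $k=3L$. If $\mu\le k+3$, take $\nu=z=0$ and $c=1$. Otherwise put $\nu=\mu-k-3$, and apply Lemma \ref{div} to $A\cdot3^{-1}\bmod2^\nu$. This gives an odd $c<2^k$ and a $z$ with even expansion such that $3cz\equiv A\pmod{2^\nu}$. In both cases $a+\nu\le n$, and
\[
Y=\tau-\frac38\cdot\frac c{2^k}\cdot\frac z{2^\nu}
\]
lies in $[0,1)$ and has $k+3$ bits.

Let $Z$ be the $\nu$-letter expansion of $z$, and let $I$ be the 3-letter expansion of $i$. Let $C$ be a fan of value $c/2^k$ followed in series by $F(Z)$. Take for $J$ the bridge with $I[C]$ on $ut$ and a fan of value $Y$ on $uv$. By Lemma \ref{bridge} its value is $v$.
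\end{IEEEproof}

\subsection{Separated Pairs}
Call $(p,q)$ \emph{separated} if $p\le\frac{31}{64}$ and $q\ge\frac{33}{64}$.

\begin{lemma}\label{sep}
A separated $n$-bit pair can be realized with $4n/3+O(n/\log n)$ pswitches.
\end{lemma}
\begin{IEEEproof}
If $p=0$ or $q=1$, use a fan in series or in parallel with a deterministic switch of state 1. Otherwise let $X$ and $X'$ be normal forms of $2p$ and $2q-1$, with even words $Z,Z'$ of lengths $\nu,\nu'$. We fold $0[X]$ into $1[X']$ and apply Lemma \ref{fold}. In this proof, counts are up to $O(n/\log n)$.

The network $X$ consists of $F(Z)$ and an initial path of length $a$. The network $X'$ consists of $F(Z')$ and a bundle of $a'$ parallel $s$--$t$ edges. Here $a+\nu\le n$ and $a'+\nu'\le n$. An initial run of the opposite letter has length at most 4, and in that case we put $a=0$ or $a'=0$.

By default, send every vertex other than $s$ to $t$. The first edge of $0[X]$ then becomes the first edge of $1[X']$. Match as many decks as possible by Lemma \ref{deck}(a), which reuses $\min(\nu,\nu')$ edges. The unmatched decks have $E=|\nu-\nu'|\le n$ letters. Note that the path can be mapped onto edges of the bundle by sending its vertices alternately to $t$ and $s$.

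If the unmatched decks are in $Z$, fill the bundle from the path and then, block by block, by Lemma \ref{deck}(b). This reuses $\min(a',a+\frac23E)$ more edges. The number of pswitches is
\[
\max\left(a+\nu,\ a'+\nu'+E/3\right).
\]
If they are in $Z'$, map the path onto the bundle and then along the closed trails of Lemma \ref{deck}(c). Send any remainder of the path to $t$. This reuses $\min(a,a'+\frac23E)$ more edges. The number of pswitches is
\[
\max\left(a'+\nu',\ a+\nu+E/3\right).
\]
Both numbers are at most $4n/3$.
\end{IEEEproof}

\subsection{Arbitrary Pairs}

\begin{theorem}[Binary 3-state Distributions]\label{upper}
Every $n$-bit 3-state distribution can be realized with $4n/3+O(n/\log n)$ pswitches.
\end{theorem}
\begin{IEEEproof}
While $n\ge4$, apply any of the following reductions.
\begin{enumerate}
\item If $q\le\frac12$, put a pswitch in series with a circuit for $(2p,2q)$.
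\item If $p\ge\frac12$, put a pswitch in parallel with a circuit for $(2p-1,2q-1)$.
\item If $\frac7{16}\le p\le q\le\frac9{16}$, use the bridge with a pswitch on $ut$ and a circuit for $(8p-\frac72,8q-\frac72)$ on $uv$.
\end{enumerate}
The first two remove one bit for one pswitch. The third removes three bits for four pswitches.

Pairs with $O(1)$ bits cost $O(1)$ pswitches by \cite{LB}. So suppose no reduction applies and the pair is not separated. Then either $\frac{31}{64}<p<\frac12$ and $q>\frac9{16}$, or these conditions hold for $(1-q,1-p)$. In the first situation we give a planar graph with one separated $n$-bit entry $(x,x')$ and otherwise $O(1)$-bit entries. Lemma \ref{sep} then finishes the proof. Duality covers the second situation, since it preserves separation.

Case 1: $q>\frac78$. Use the bridge with pswitches $sv,vt$ and entries
\[
su:(\tfrac12,1),\qquad uv:(y,1),\qquad ut:(x,x').
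\]
Its pair is $((2+3x+y)/8,\,(1+x')/2)$. For one $y\in\{\frac34,\frac78,1\}$, the number $x=(8p-2-y)/3$ has $n$ bits. We have $0<x<\frac5{12}$ and $x'=2q-1>\frac34$.

Case 2: $\frac9{16}<q\le\frac78$. Use pswitches $su,sv,vt,uw$ and entries
\[
vw:(x,x'),\qquad ut:(\tfrac58,r),\qquad sw:(0,r').
\]
With the edge $st$ this graph is a wheel, so it is planar. By Lemma \ref{bridge} the first coordinate of its pair is $\frac{31}{64}+x/16$, which determines $x\in(0,\frac14)$.

If $q\le\frac{11}{16}$, take $r'=0$. We need $x'=16q-4-6r$, which exceeds 1 at $r=\frac58$ and is at most 1 at $r=1$.

If $q>\frac{11}{16}$, take $r=1$. At the lower threshold $u$ is then identified with $t$, leaving a pswitch in parallel with a bridge. We need $x'=16q-10-3r'$, which exceeds 1 at $r'=0$ and is at most 1 at $r'=1$.

In either case, moving the free parameter in steps of $\frac1{32}$ gives a value $x'\in(\frac34,1]$.
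\end{IEEEproof}

\section{Realizing Typical $N$-state Distributions}

Random digits are already even, so for most distributions folding alone is enough.

\begin{theorem}[Typical $N$-state Distributions]
Fix $N\ge2$. As $n\to\infty$, all but a vanishing fraction of the $n$-bit $N$-state distributions can be realized with $n+O(n/\log n)$ pswitches. The implied constant depends on $N$.
\end{theorem}
\begin{IEEEproof}
For a uniformly chosen distribution, the $N-1$ probabilities $\Pr[\text{output}\ge i]$ are within total variation distance $o(1)$ of $N-1$ independent $n$-bit fractions in sorted order. With probability $1-o(1)$, any two of their words differ within the first $\lfloor\sqrt n\rfloor$ letters. By Chebyshev's inequality as in Lemma \ref{div}, with probability $1-o(1)$ the remaining letters of each word also form an even word.

Two consecutive words have the form $V0U$ and $V1U'$ with $|V|<\sqrt n$. Fold the first fan into the second as follows. Fix the vertices visited by $V$, match decks by Lemma \ref{deck}(a), and send all other vertices to $t$. The rim edge that follows $V$ becomes the spoke that follows $V$. This reuses $n-O(n/\log n)$ edges, and Lemma \ref{fold} applies.
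\end{IEEEproof}

\section{A Lower Bound for Series-Parallel Circuits}

From now on circuits have 3 states and positive gap. Delete the deterministic switches of state 0, contract those of state 2, and delete every edge that lies on no simple $s$--$t$ path. This preserves the distribution and the sp property. What remains consists of pswitches and deterministic switches of state 1, which we call \emph{links}. The pair of $D_n$ is $(\frac12-2^{-n},\frac12+2^{-n})$.

\begin{theorem}[Optimality Among sp Circuits]
For $n\ge2$, every sp circuit for $D_n$ has at least $2n-1$ pswitches.
\end{theorem}
\begin{IEEEproof}
The pair is unchanged by $(p,q)\mapsto(1-q,1-p)$. So we may assume that the circuit is a series composition of two circuits, with pairs $(p_i,q_i)$, gaps $\gamma_i$ and $m_i$ pswitches. We have $q_1,q_2>\frac12$ and
\[
2^{1-n}=q_2\gamma_1+p_1\gamma_2=q_1\gamma_2+p_2\gamma_1 .
\]
If $\gamma_1=0$, then $q_1\gamma_2=2^{1-n}$. Both factors are dyadic, so $q_1$ is a power of 2 and hence equals 1. The first circuit would then always be in state 2, which is impossible without deterministic switches of that state. So $\gamma_1>0$, and likewise $\gamma_2>0$.

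Now $2^{-m_i}\le\gamma_i<2^{2-n}$, so $m_i\ge n-1$ for both $i$. Also $p_1q_2>p_1p_2\ge\frac14$, so $p_1+q_2>1$. Hence some $\gamma_i$ is less than $2^{1-n}$, and that $m_i$ is at least $n$.
\end{IEEEproof}

\section{Counting Pivotal Configurations}

The third reduction in Theorem \ref{upper} uses the four edges of $K_4$ that remain when two disjoint edges are removed. Exactly two of their configurations make the inner circuit matter. We now show that no other 3-connected graph gives a better rate.

Let $K$ be a simple 3-connected graph with distinct edges $f=st$ and $e=xy$. Form $G$ by deleting $e$ and $f$ and replacing every other edge by a two-terminal graph, each of whose edges lies on a simple path between its ends. In this section $s,t,x,y$ are all called \emph{terminals}, and the other vertices are \emph{inner}. If $e$ and $f$ meet, we name the ends so that $t=y$. The graph $G$ has no edge $st$ or $xy$.

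A choice of open and closed edges of $G$ is \emph{pivotal} if it connects $s$ to one of $x,y$ and $t$ to the other, but does not connect $s$ to $t$. A \emph{route} is a pair of vertex-disjoint paths from $\{s,t\}$ to $\{x,y\}$. If $t=y$, one of them is a single vertex.

A \emph{frame} is a route together with a black and white coloring of all vertices, in which the path of $s$ is black and the path of $t$ is white. An edge is \emph{free} if it is off the route and its ends have the same color. Close the route, open the bichromatic edges, and set the free edges arbitrarily. Every configuration obtained in this way is pivotal. We call this set of configurations the \emph{cube} of the frame.

\begin{theorem}[Pivotal Configurations]\label{piv}
\hfill
\begin{enumerate}
\item[(a)] Given any $j$ edges of $G$, some frame has at least $j/3-2$ of them free.
\item[(b)] If $G$ has $j$ edges and exactly $2^d$ pivotal configurations, where $d$ is an integer, then $j\le3d+1$.
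\end{enumerate}
\end{theorem}

We start with two observations. A \emph{separator} is a set of vertices meeting every path from $\{s,t\}$ to $\{x,y\}$. Deleting any two vertices or edges leaves $K$ connected, so
\begin{equation}\label{three}
\begin{gathered}
\text{every separator other than }\{s,t\}\text{ and }\{x,y\}\\
\text{has at least three vertices.}
\end{gathered}
\end{equation}
Next, $K$ minus any other edge is 2-connected and so has a cycle through $e$ and $f$. Thus each edge of $G$ is avoided by some route. Closing only the edges of that route is pivotal, so no cube contains all pivotal configurations. In part (b) this gives
\begin{equation}\label{plus}
d\ge u+1\quad\text{if some frame has $u$ free edges.}
\end{equation}

\subsection{Random Frames}
We will choose a route at random. Between any two adjacent vertices, the routes use only one fixed edge. The \emph{load} $\lambda(v)$ is the probability that $v$ is on the route. A vertex \emph{follows} a terminal when they lie on the same path. We will give each inner vertex $v$ one of these types.
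\begin{enumerate}
\item[T1.] $\lambda(v)\le\frac13$.
\item[T2.] $\lambda(v)\le\frac23$, and $v$ follows each adjacent terminal with probability at least $\frac16$.
\item[T3.] $\lambda(v)\le\frac12$, and $v$ has a \emph{favorite} terminal $z$. Each adjacent terminal either always lies on the path of $z$, or is followed by $v$ with probability at least $\frac16$.
\end{enumerate}
The \emph{deficit} of an edge is $\max(0,\frac13-\Pr[\text{it is free}])$. An edge is \emph{used} if it is on the route with positive probability.

\begin{lemma}\label{color}
If every inner vertex has a type, the random route extends to a random frame with these properties.
\begin{enumerate}
\item An edge between inner vertices has deficit 0.
\item An edge from a terminal $z$ to an inner vertex $v$ has deficit at most $\frac16$, and at most $\lambda(v)/3$ if $v$ has type T3. The deficit is 0 if the edge is unused, if $v$ has type T1, or if $z$ is the favorite of $v$.
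\item An unused edge between terminals has deficit 0 if its ends lie on the same path with probability at least $\frac13$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given the route, draw one uniform $\xi\in[0,1]$. Color each vertex $v$ off the route black if $\xi<\theta_v$. For T1 and T2 take $\theta_v=\frac12$. For T3 take $\theta_v\in\{\frac13,\frac23\}$ so that $v$ gets the color of its favorite with probability $\frac23$. Put $\kappa_v=\min(\theta_v,1-\theta_v)$, which depends only on the type, and $\mu_v=(1-\lambda(v))\kappa_v$. For all three types $\mu_v\ge\frac16$.

If only the end $v$ of an edge is off the route, the edge is free with probability at least $\kappa_v$. If both ends $v,w$ are off the route, it is free with probability $1-|\theta_v-\theta_w|\ge\kappa_v+\kappa_w$. So an edge is free with probability at least the sum of $\mu$ over its inner ends. This proves the first claim, the two bounds in the second, and the assertion for T1.

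An edge to the favorite is free with probability at least $\frac12\cdot\frac23$. The same holds for an edge to a terminal that always shares the favorite's path. An unused edge to a terminal followed with probability at least $\frac16$ is free with probability at least $\mu_v+\frac16$. This completes the second claim. The third is immediate.
\end{IEEEproof}

If the total deficit is $\Delta$, then among any $j$ edges the expected number of free ones is at least $j/3-\Delta$. We will always obtain $\Delta\le2$, which proves Theorem \ref{piv}(a). Part (b) needs an additional count in each of two cases.

\subsection{Three Inner Vertices Form a Separator}
In this case the four terminals are distinct and no edge joins two of them. By (\ref{three}), three is the minimum size of an inner separator. We use the standard facts on flows and minimum cuts in \cite{Sch}.

Let $W$ be the minimum inner separator closest to $\{s,t\}$. This means that the set $A$ reachable from $\{s,t\}$ in $G-W$ is contained in the corresponding set for every other minimum inner separator. Define $W'$ and $A'$ in the same way from $\{x,y\}$. By Menger's theorem, three paths from $\{s,t\}$ to $\{x,y\}$ share no inner vertex. Each meets $W$ once and $W'$ once. Their segments from $W$ to $W'$ are disjoint and avoid $A\cup A'$. We call these segments \emph{rails}; a rail may be a single vertex.

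\emph{Part 1: A flow from $\{s,t\}$ to $W$.} We find a flow in $A\cup W$, with the vertices of $W$ as sinks, satisfying the following conditions. Each of $s,t$ sends 1. Each vertex of $W$ receives $\frac23$. Every other vertex carries at most $\frac12$. Each of $s,t$ sends at least $\frac16$ directly to each of its neighbors in $W$.

Send the direct amounts first. Let $h_s,h_t$ be the numbers of neighbors of $s,t$ in $W$. Give $s,t$ capacity 1, the vertices of $W$ capacity $\frac23$, and the others capacity $\frac12$, and subtract the amounts already sent or received. We must show that every vertex cut $Z$ has remaining capacity at least $2-(h_s+h_t)/6$. This is clear if $s,t\in Z$. Note that $Z$ is a separator of $G$.

If $s,t\notin Z$, then $Z$ contains all neighbors of $s$ and $t$ in $W$. By the choice of $W$, either $Z=W$ or $|Z|\ge4$. So the original capacity of $Z$ is at least 2, as required.

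If $s\in Z$ and $t\notin Z$, then by (\ref{three}) $Z$ has at least two inner vertices, and it contains all neighbors of $t$ in $W$. Before the amounts from $t$ are subtracted, each inner vertex has capacity at least $\frac12$. So $Z$ has capacity at least $(1-h_s/6)+(1-h_t/6)$. The remaining case is symmetric.

\emph{Part 2: The random route.} The flow is an average of integral flows with unit vertex capacities. It therefore gives a random pair of disjoint paths from $s,t$ to $W$, which omits each vertex of $W$ with probability $\frac13$. Shorten each path by going from its terminal directly to the last neighbor of that terminal on the path. This preserves the ends and the direct edges, and it increases no load. Do the same on the side of $x,y$.

Now choose a rail to omit uniformly at random. Draw the two pairs of paths conditionally on omitting its ends, and join them along the other two rails.

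Rail vertices have type T2. Vertices outside $A$, $A'$ and the rails have type T1. An inner vertex of $A$ adjacent to at most one terminal gets type T3, with that terminal as favorite if there is one. Its edges have no deficit.

Consider a common neighbor $v\in A$ of $s$ and $t$. If $\lambda(v)\le\frac13$, it gets type T1. Otherwise it follows one of $s,t$ with probability at least $\frac16$, and it gets type T3 with the other as favorite. In both cases its edges have total deficit at most $\lambda(v)/3$. After the shortening, each path contains at most one such vertex. We treat $A'$ in the same way.

Charge to each $w\in W$ the deficits of its edges to $s$ and $t$. Also charge it one third of the probability that a path ends at $w$ and contains a common neighbor from $A$. If $w$ is adjacent to two, one or none of $s,t$, this probability is at most $0$, $\frac12$ or $\frac23$. The charge is then at most $\frac16+\frac16$, $\frac16+\frac16$ or $\frac29$, respectively. So the deficit on this side is at most 1, and by symmetry $\Delta\le2$.

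\emph{Part 3: The count.} For each omitted rail, take a frame of positive probability with the most free edges. Let the numbers of free edges be $u_1\ge u_2\ge u_3$, and let the cubes be $Q_1,Q_2,Q_3$. Then $j\le u_1+u_2+u_3+6$. If $u_1+u_2+u_3\le3u_1-2$, then (\ref{plus}) gives $j\le3d+1$.

Otherwise $u_2=u_1$ and $u_3\ge u_1-1$. Each of the three routes has two edges at the vertex of $W$ omitted by any other. In the cube of that other route, each of these two edges is open or free. Hence at least $\frac34$ of $Q_2$ lies outside $Q_1$. Also at least $\frac9{16}$ of $Q_3$ lies outside $Q_1\cup Q_2$; the worst case is that of two disjoint pairs of free edges. Thus
\[
2^d\ge2^{u_1}\left(1+\tfrac34+\tfrac9{32}\right)>2^{u_1+1}.
\]
So $d\ge u_1+2$ and $j\le3u_1+6\le3d$.

\subsection{No Three Inner Vertices Form a Separator}
Suppose first that the terminals are distinct. Give them capacity 2, and give inner vertices capacity 1. By (\ref{three}) every separator has capacity at least 4. So there are four paths from $\{s,t\}$ to $\{x,y\}$, two at each terminal, that share no inner vertex and pass through no terminal. An edge between terminals may occur twice. If $t=y$, then (\ref{three}) similarly gives two $s$--$x$ paths that avoid $t$ and share no inner vertex, and we take the trivial path at $t$ twice.

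We will count the pairs formed by a terminal and a used edge at it. If there are $I$ such pairs, Lemma \ref{color} will give $\Delta\le I/6$, since a used edge between terminals has deficit at most $\frac13$ and is counted twice.

\emph{Case 1: After renaming $x,y$, there is such a system with two $s$--$x$ paths and two $t$--$y$ paths, and $G$ has no edge $sy$ or $tx$.} This includes $t=y$. Form two routes from the four paths, and give each probability $\frac12$. An inner vertex on an $s$--$x$ path has type T3 with favorite $t$. One on a $t$--$y$ path has type T3 with favorite $s$. All others have type T1. Here $I\le8$, so some frame has $u\ge(j-4)/3$ free edges, and (\ref{plus}) gives $j\le3d+1$.

\emph{Case 2: Otherwise.} We claim that there are internally disjoint paths $P_{sx},P_{ty},P_{sy},P_{tx}$, with the indicated ends and no terminals inside. If the system above is not of this form, we may assume that it has two $s$--$x$ paths and two $t$--$y$ paths, and that $sy$ is an edge. By (\ref{three}), some $t$--$x$ path avoids $s$ and $y$. Take a minimal piece of it from the $t$--$y$ paths to the $s$--$x$ paths, and extend this piece along them to $t$ and to $x$. The result is internally disjoint from one path of each kind. Together with those two paths and the edge $sy$, it proves the claim.

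Replace each of the four paths by a single edge whenever its ends are adjacent. A \emph{hub} is an inner vertex of one of the paths that is adjacent to both terminals not on that path. Write $sPv$ for the segment from $s$ to $v$ of the path containing $v$, and similarly for other ends.

Suppose $P_{sx}$ and $P_{ty}$ have hubs $v$ and $w$. Then $sx$ and $ty$ are not edges. The paths $sPv\,y$, $tPw\,x$, $P_{sy}$, $P_{tx}$ put us in Case 1 with $x,y$ exchanged, a contradiction. Likewise $P_{sy}$ and $P_{tx}$ do not both have hubs. So at most two paths have hubs, and if two do, they share a terminal. The theorem is symmetric in $e,f$ and in the ends of each. We may thus assume that the paths with hubs are none, $P_{sx}$ alone, or $P_{sx}$ and $P_{sy}$.

Let $v,v'$ be the first and last hubs of $P_{sx}$, and let $w$ be the first hub of $P_{sy}$, counting from $s$. When they exist, put
\begin{align*}
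R_1&=(P_{sx},P_{ty}),& R_2&=(P_{sy},P_{tx}),\\
R_3&=(sPv\,y,\ P_{tx}),& R_4&=(P_{sy},\ t\,v'Px),\\
R_5&=(sPw\,x,\ P_{ty}).
\end{align*}
Choose the route with the following probabilities.
\begin{center}
\begin{tabular}{l|ccccc}
Paths with hubs&$R_1$&$R_2$&$R_3$&$R_4$&$R_5$\\\hline
none&$1/2$&$1/2$&0&0&0\\
$P_{sx}$&$1/3$&$1/3$&$1/6$&$1/6$&0\\
$P_{sx},P_{sy}$&$1/4$&$1/4$&$1/4$&0&$1/4$
\end{tabular}
\end{center}
Inner vertices off the four paths have type T1. An inner vertex of a path that is not a hub has load at most $\frac12$. It follows both ends of its path with probability at least $\frac14$, and it is adjacent to at most one other terminal. So it has type T3.

In the second row, if $v=v'$, this hub has load $\frac23$ and type T2. If $v\ne v'$, they have load $\frac12$ and type T3, with favorites $t$ and $y$ respectively. In the third row, $v$ and $w$ have type T3 with favorite $t$. All other hubs have type T1.

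In every row, each of the two ways of pairing the terminals has probability at least $\frac13$. So Lemma \ref{color} gives $\Delta\le I/6$. Here $I\le8$ in the first row and $I\le10$ in the others. Let $u$ be the largest number of free edges in a frame of positive probability. Then $j\le3u+5$, and by (\ref{plus}) we are done unless $j=3u+5$.

If $j=3u+5$, we are in the second or third row, and every frame of positive probability has exactly $u$ free edges. Take such frames on $R_1,R_2,R_3$. Of any two of these routes, one has at least two edges outside the other. So any two of the cubes share at most $2^u/4$ configurations, and
\[
2^d\ge3\cdot2^u-\tfrac34\cdot2^u>2^{u+1}.
\]
Hence $d\ge u+2$ and $j\le3d-1$. This completes the proof of Theorem \ref{piv}. \hfill$\blacksquare$

\section{A Lower Bound for Arbitrary Circuits}

We use the following decomposition theorem \cite{Tra,Tut}. Suppose every edge of a two-terminal multigraph lies on a simple $s$--$t$ path. Then the graph is one of the following:
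\begin{enumerate}
\item a single edge;
\item a series composition of at least two graphs, none of which is a series composition;
\item a parallel composition of at least two graphs, none of which is a parallel composition;
\item a simple 3-connected graph $K$ with an edge $f=st$ deleted and every other edge replaced by a two-terminal graph.
\end{enumerate}
We call the constituent graphs \emph{parts}.

We also need a simple fact. If a circuit consists of $m$ pswitches and some links, and a link lies on a simple $s$--$t$ path, then the gap is at least $2^{-m}$. Indeed, closing exactly the pswitches of that path gives output 1.

A small gap alone is cheap, since a path of $k$ pswitches and one link has gap $2^{-k}$. The difficulty in $D_n$ is that its gap surrounds a number with few bits. The next lemma tracks both quantities.

\begin{lemma}\label{main}
Let a circuit with $m$ pswitches have pair $(p,q)$ with $q-p=2^{-k}$. Suppose $p<z<q$, where $z$ is an odd multiple of $2^{-\ell}$ and $k,\ell$ are integers. Then
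\[
3m\ge4k-\ell-7.
\]
\end{lemma}
\begin{IEEEproof}
Simplify the circuit as in Section V, and use induction on the number of edges. Since $0<z<1$, we have $\ell\ge1$. So it is always sufficient to show $k\le\frac34m+2$. A single edge must be a link, and then $k=0$. We will use twice that if two positive dyadic numbers multiply to a power of 2, then each is a power of 2.

\emph{Case 1: A series composition.} Suppose some part, with $m_1$ pswitches, has no link. Its value is then $2^{-a}$ with $1\le a\le m_1$. The remaining parts form a circuit with gap $2^{a-k}$ surrounding $2^az$. By induction,
\[
3(m-m_1)\ge4(k-a)-(\ell-a)-7,
\]
which is enough.

Suppose instead that every part has a link. Each part is a single link or has two edge-disjoint paths between its ends. So a part with $m_i$ pswitches has state at least 1 with probability at least $2^{-m_i/2}$. The part with fewest pswitches has $m_1\le m/2$, and it has state exactly 1 with probability at least $2^{-m_1}$. Hence $k\le m_1+(m-m_1)/2\le\frac34m$.

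\emph{Case 2: A parallel composition.} Argue in the same way with $1-q<1-z<1-p$. A part with a link is either a single link or has two disjoint edge cuts, namely the edges at $s$ and the edges at $t$. So it has state at most 1 with probability at least $2^{-m_i/2}$.

\emph{Case 3: A 3-connected graph $K$, with links in two parts $e,e'$.} Let these parts have $m_e\le m_{e'}$ pswitches.

Suppose $m_{e'}\ge m/4$, and condition on the state of part $e'$. The states $0,1,2$ amount to deleting $e'$, replacing it by a link, or contracting it. The graphs $K-e'$, $K$ and $K/e'$ are 2-connected, so each has a cycle through $e$ and $f$. In every case a link of part $e$ therefore lies on a simple $s$--$t$ path. So the gap is at least $2^{-(m-m_{e'})}$, and $k\le\frac34m$.

Otherwise $m_e<m/4$. Apply Theorem \ref{piv}(a) to the graph outside part $e$, counting only its pswitches. Some frame has at least $(m-m_e)/3-2\ge m/4-2$ free pswitches. Close the pswitches on its route, open the bichromatic pswitches, and set those in part $e$ so that this part has state 1. The route and part $e$ give a path of state at least 1. Every $s$--$t$ path traverses part $e$ or a bichromatic edge, so it has state at most 1. Thus the output is 1 whatever the free pswitches do, and $k\le\frac34m+2$.

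\emph{Case 4: A 3-connected graph $K$, with all links in one part $e$.} Let $j$ pswitches lie outside this part. The pair of the circuit is obtained from the pair of the part by the map $w\mapsto\alpha+\beta w$. Here $\alpha$ has $j$ bits, and $2^j\beta$ is the number of pivotal configurations.

Since $\beta$ times the gap of the part is $2^{-k}$, we have $\beta=2^{d-j}$ for an integer $d$. By Theorem \ref{piv}(b), $j\le3d+1$. Put $a=j-d$. The part has gap $2^{a-k}$ surrounding $2^a(z-\alpha)$. This number is an odd multiple of $2^{-\ell'}$ with $\ell'\le\max(\ell-a,d)$. By induction,
\[
3m\ge(4k-\ell-7)+(3j-4a+\ell-\ell').
\]
If $\ell'\le\ell-a$, the last bracket is at least $3(j-a)\ge0$. If $\ell'\le d$, it is at least $3j-4a+1-d=3d+1-j\ge0$.
\end{IEEEproof}

\begin{theorem}[Optimality of $4/3$]
For $n\ge2$, every circuit for $D_n$ has at least $4n/3-4$ pswitches. Hence the worst-case number of pswitches for an $n$-bit 3-state distribution is $4n/3+O(n/\log n)$.
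\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{main} with $k=n-1$, $z=\frac12$ and $\ell=1$ to get $3m\ge4n-12$. The upper bound is Theorem \ref{upper}.
\end{IEEEproof}

For $D_n$ itself the bound is sharp up to an additive constant. When $n=3i+1$, nesting $i$ bridges around a single link realizes $D_n$ with $4(n-1)/3$ pswitches.

\section{Conclusion}
We determined the asymptotic worst-case number of fair pswitches for 3-state binary distributions. The bound $2n-1$ of Lee and Bruck is exact for sp circuits, while unrestricted circuits achieve $4n/3$ up to lower-order terms and no better. For any fixed number of states, a typical distribution needs only $n+O(n/\log n)$ pswitches.

Two questions remain. We do not know the worst-case constant for four or more states, or whether the error term in Theorem \ref{upper} can be made bounded.

\begin{thebibliography}{12}
\bibitem{KY} D. E. Knuth and A. C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity}, Academic Press, 1976.
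\bibitem{WB} D. Wilhelm and J. Bruck, ``Stochastic switching circuit synthesis,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{ZLB} H. Zhou, P.-L. Loh and J. Bruck, ``The synthesis and analysis of stochastic switching circuits,'' arXiv:1209.0715, 2012.
\bibitem{Kol} R. M. Kolpakov, ``On multivalued transformations of finite sets of binary distributions with rational probabilities,'' \emph{Discrete Math. Appl.}, vol. 15, pp. 75--103, 2005.
\bibitem{Yas} A. D. Yashunsky, ``On the approximation of random variables on a finite chain,'' \emph{Diskretn. Anal. Issled. Oper.}, vol. 27, no. 3, pp. 109--125, 2020.
\bibitem{LB} D. Lee and J. Bruck, ``Generating probability distributions using multivalued stochastic relay circuits,'' arXiv:1102.1441, 2011. Journal version: ``Algorithms for generating probabilities with multivalued stochastic relay circuits,'' \emph{IEEE Trans. Computers}, 2015.
\bibitem{MS} E. F. Moore and C. E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol. 262, 1956.
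\bibitem{Pos} A. G. Postnikov, ``On the sum of characters with respect to a modulus equal to a power of a prime number,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 19, 1955.
\bibitem{Weyl} H. Weyl, ``\"Uber die Gleichverteilung von Zahlen mod. Eins,'' \emph{Math. Ann.}, vol. 77, 1916.
\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.
\bibitem{Tra} B. A. Trakhtenbrot, ``On the theory of repetition-free contact schemes,'' \emph{Trudy Mat. Inst. Steklov}, vol. 51, 1958.
\bibitem{Tut} W. T. Tutte, \emph{Connectivity in Graphs}, University of Toronto Press, 1966.
\end{thebibliography}

\end{document}
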